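\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Orb}{\mathcal O}
\newcommand{\Hc}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Rk}{\mathcal R}
\newcommand{\one}{\mathbb I}

\title{\bf Sharp pointwise constants for regression models whose noise level is a functional of the regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the sharp asymptotic minimax absolute error for estimating a regression function at a point when the noise level is a given smooth functional of the whole function. The atoms of the derivative of this functional link the point to a countable network of other points. At almost every point the problem reduces to white noise on that network, with the Green function of the Fisher information as covariance. This gives the sharp constant on weak H\"older classes and on ordinary H\"older balls, and an estimator attains it without knowing the noise density. In general the constant is determined neither by the noise variance nor by the Fisher information at the point.
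\end{abstract}

\section{Introduction}

Suppose that the value $S(z_0)$ of a smooth function, $z_0\in]0,1[$, is to be recovered from
\begin{equation}\label{direct}
y_k=S(x_k)+g(x_k,S)\xi_k,\qquad k=1,\dots,n,
\end{equation}
where the $\xi_k$ are independent and identically distributed with mean zero and variance one. The scale $g(x,S)$ may depend on the whole function $S$: on its current value, on lagged values, on increments or on integrals. The dispersion of the data then carries information about $S$. We ask how much this information is worth at one point.

The question comes from \citet{brua}. Using the weak H\"older classes of \citet{gp06}, he asserts that it is worth nothing. For every Fr\'echet differentiable $g$ the sharp constant would be that of a homoscedastic model with variance $g^2(z_0,S)$, and a kernel estimator would attain it. The proof of his lower bound has two gaps. Its reference measure changes with the parameter, so the information in the variance is left out. Also, the weak H\"older condition is imposed at all bandwidths but checked at only one. When it holds at all bandwidths with constant $\delta$, a wider kernel has normalized risk $O(\delta^{1/(2\beta+1)})$. So the problem has remained open. The integrated risk in the same model is studied by \citet{gp09}.

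Two related situations are well understood. If the law of $y_k$ depends on $S(x_k)$ alone, the variance should be replaced by the inverse Fisher information \citep{efro,gn}. Pointwise adaptation to an unknown error law is treated by \citet{lx} and by \citet{yss}. If instead $y_k$ depends on several values of the unknown function, at points that have a joint density, one finds the oracle property of additive models: the other values may be treated as known \citep{mln,hkm}. Both suggest that the answer is the Fisher information at $z_0$. In white noise, pointwise estimation on H\"older balls is governed by a renormalized Gaussian problem \citep{dlow}. Its value is not known in closed form, and kernel estimators come close to it \citep{dliu}.

We show that the answer is neither the variance nor the Fisher information at $z_0$. The information of the model is a measure on $[0,1]^2$. The part of it that lies on curves defines an operator $A$ on a countable set of points containing $z_0$, and the diffuse part has no effect. At almost every $z_0$ the problem becomes white noise on this set with covariance $A^{-1}$. On weak H\"older classes this amounts to replacing $g^2(z_0,S)$ by the Green function
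\[
v=A^{-1}(z_0,z_0).
\]
For example, if $\log g(x,S)=c\sin\big(S(x)-S(x+\omega \bmod 1)\big)$ with $\omega$ irrational, then at a constant $S$ and for Gaussian noise
\[
g^2=1,\qquad\text{inverse Fisher information}=\frac1{1+4c^2},\qquad v=\frac1{\sqrt{1+8c^2}} .
\]
We also obtain the sharp constant on ordinary H\"older balls, determine when the kernel estimator is efficient, and show that the oracle property needs no joint density. The efficient estimator uses the map $(x,S)\mapsto g(x,S)$, as any estimator may in Brua's lower bound. It does not use the noise density.

Section 2 sets up the model and the network. Section 3 gives the results for Gaussian noise and Section 4 those for unknown noise. The proofs are in Section 5 and rest on the lemmas of Appendix A.

\section{Statement of the problem}

We allow the mean to be nonlocal as well:
\begin{equation}\label{model}
y_k=\lambda_{x_k}(S)+g(x_k,S)\xi_k ,\qquad \lambda_x(S)=\int S\,d\lambda_x .
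\end{equation}
Here $\lambda_x$ is a known signed measure on $[0,1]$. The $x_k$ are independent copies of a variable $X$ with known law on some measurable space, and are independent of the noise. The \emph{direct model} is (\ref{direct}) with $X$ uniform on $[0,1]$. The design $x_k=k/n$ is covered by Remark \ref{grid}. We write $\|\cdot\|$ for the supremum norm of a function and for the norm of an operator, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(dt)$. All maps are measurable in $x$. We make three assumptions.

\medskip\noindent\textbf{(H1)} We have $0<g_\star\le g\le g^\star<\infty$, and $S\mapsto\log g(x,S)$ is Fr\'echet differentiable on $C[0,1]$, with derivative the signed measure $\mu_{x,S}$. There are positive measures $\nu_x$ and a constant $C_0$ such that
\[
|\lambda_x|,|\mu_{x,S}|\le\nu_x,\quad |\mu_{x,S_1}-\mu_{x,S_2}|\le\|S_1-S_2\|\,\nu_x,\quad \nu_x([0,1])\le C_0,\quad \E\,\nu_X(dt)\le C_0\,dt .
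\]

\noindent\textbf{(H2)} For some $c_\star>0$ and all $f$, $\ \E\,\lambda_X(f)^2\ge c_\star\|f\|_2^2$.

\medskip\noindent\textbf{(H3)} Let $\bar\Pi=\E(\nu_X\otimes\nu_X)$. There is a countable family $\mathcal T$ of $C^1$ diffeomorphisms between open subintervals of $]0,1[$ such that, outside the union of their graphs, $\bar\Pi$ gives no mass to any set of finite length (one-dimensional Hausdorff measure).

\begin{remark}
In the direct model (H2) is automatic. All three assumptions hold for
\[
g(x,S)=\Gamma\Big(x,S(T_1x),\dots,S(T_qx),\int_0^1V(x,t,S(t))\,dt\Big)
\]
if $\Gamma$ is bounded above and away from zero, $\Gamma$ and $V$ have bounded first and second derivatives, and the $T_j$ are piecewise $C^1$ with $|T_j'|$ bounded away from zero. Take $\nu_x=C(\delta_x+\sum_j\delta_{T_jx}+dt)$. This includes the explicit example of \citet{brua}. The last condition in (H1) excludes scales such as $\Gamma(S(z_0))$, for which the rate itself changes. Remark \ref{sharp} shows that (H3) cannot be dropped.
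\end{remark}

\paragraph{The network.}
Let $\vartheta=(S,J)$, where $J$ is a nonnegative symmetric $2\times2$ matrix. It will be the location--scale information of the noise, equal to $\mathrm{diag}(1,2)$ in the Gaussian case. Put
\[
D_{x,S}=\big(\lambda_x/g(x,S),\ \mu_{x,S}\big)^{\top},\qquad
\Pi_\vartheta(ds,dt)=\E\big[D_{X,S}(ds)^\top J\,D_{X,S}(dt)\big].
\]
The information operator $\I_\vartheta$ is given by $\langle f_1,\I_\vartheta f_2\rangle=\iint f_1(s)f_2(t)\,\Pi_\vartheta(ds,dt)$. The marginals of $\bar\Pi$ have bounded densities, so $\I_\vartheta$ is bounded on $L^1$, $L^2$ and $L^\infty$.

Enlarge $\mathcal T$ so that it contains the identity and is stable under inversion and composition. Let $\Orb(s)=\{Ts:T\in\mathcal T\}$. On the union of the graphs, $\Pi_\vartheta$ has the form
\[
ds\sum_{t\in\Orb(s)}a_\vartheta(s,t)\,\delta_t .
\]
Write $\Orb=\Orb(z_0)$, and set $\rho(w)=T'(z_0)$ for $w=Tz_0$. Let $\ell^2(\Orb)$ have the scalar product $(u,\tilde u)=\sum_wu(w)\tilde u(w)|\rho(w)|$ and the norm $|u|_\Orb$. Define
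\[
(A_\vartheta u)(w)=\sum_{w'\in\Orb}a_\vartheta(w,w')\,u(w').
\]
Lemma \ref{network} provides a set $\Z\subset]0,1[$ of measure one, independent of $\vartheta$, on which these definitions make sense. For $z_0\in\Z$ and positive definite $J$, the operator $A_\vartheta$ is self-adjoint, positive, bounded and invertible. With $e_w=\one_{\{w\}}/|\rho(w)|$, put
\[
G=G_\vartheta=A_\vartheta^{-1},\qquad G(w,w')=(e_w,Ge_{w'}),\qquad v=G(z_0,z_0).
\]
Thus $v$ is an effective resistance:
\begin{equation}\label{var}
1/v=\inf\{(u,A_\vartheta u):\ u \text{ finitely supported},\ u(z_0)=1\}.
\end{equation}
Operators on orbits of this kind go back to \citet{fm}, and the splitting of an operator into atomic and diffuse parts to \citet{kalton}.

Let $\mathcal E(G)$ be the following Gaussian experiment. A signal is a family $\mathbf f=(f_w)_{w\in\Orb}$ of functions on $\R$. For compactly supported $\phi\in L^2(\R)$ one observes
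\[
Y_w(\phi)=\langle\phi,f_w\rangle+W_w(\phi),\qquad \mathrm{Cov}\big(W_w(\phi),W_{w'}(\tilde\phi)\big)=G(w,w')\langle\phi,\tilde\phi\rangle ,
\]
where $W$ is centred and Gaussian.

\paragraph{Classes, constants and risk.}
Fix $\beta=1+\alpha$ with $\alpha\in]0,1]$, and $\delta>0$. Put $h=n^{-1/(2\beta+1)}$, $\varphi_n=h^{-\beta}$ and $\gamma=\beta/(2\beta+1)$. Let $[\,\cdot\,]_\alpha$ be the H\"older seminorm, and let
\[
\Hc_K=\{S\in C^1[0,1]:\|S\|+\|S'\|+[S']_\alpha\le K\},\qquad \Omega(f,t)=\int_{-1}^1\big(f(tu)-f(0)\big)du .
\]
For $K>1/\min(z_0,1-z_0)$ we consider three classes:
\begin{align*}
\U^0_K&=\{S\in\Hc_K:\ |\Omega(S(z_0+\cdot),h)|\le\delta h^\beta\},\\
\U^1_K&=\{S\in\Hc_K:\ |\Omega(S(z_0+\cdot),t)|\le\delta t^\beta\ \text{ for all }0<t\le1/K\},\\
\U^2_K&=\{S\in\Hc_K:\ [S']_\alpha\le\delta\}.
\end{align*}
The first carries the weak H\"older condition as Brua's proofs use it. The second imposes it at all small bandwidths, as his definition does. In both we add the global bound $K$, which will tend to infinity. The third is the ordinary H\"older ball.

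Call a signal \emph{finite} if each $f_w$ is $C^1$ with compact support and $[f_w']_\alpha<\infty$, and all but finitely many $f_w$ vanish. For a finite set $F$ of finite signals let
\[
r(F,G)=\inf_{\hat\theta}\max_{\mathbf f\in F}\E_{\mathbf f}|\hat\theta-f_{z_0}(0)|\quad\text{in }\mathcal E(G).
\]
Let $c_2(G)$ be the supremum of $r(F,G)$ under the constraints $[f'_w]_\alpha\le\delta|\rho(w)|^\beta$. Let $c_1(G)$ be the analogous supremum in scalar white noise of variance $v=G(z_0,z_0)$, under the constraint $|\Omega(f,t)|\le\delta t^\beta$ for all $t>0$. Finally let $c_0(G)=\sqrt{v/\pi}$, which is $\E|\xi|\sqrt{v/2}$ for a standard Gaussian $\xi$.

Adding noise shows that these constants are nondecreasing in $G$. Rescaling time and amplitude shows that $c_1$ and $c_2$ are homogeneous of degree $\gamma$ in $G$ and of degree $1-2\gamma$ in $\delta$. In particular they are continuous in $G$. Moreover
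\begin{equation}\label{constants}
c_1(G)=\kappa_1\delta^{1-2\gamma}v^\gamma,\qquad
\kappa_2\delta^{1-2\gamma}a_\vartheta(z_0,z_0)^{-\gamma}\le c_2(G_\vartheta)\le\kappa_2\delta^{1-2\gamma}v^\gamma ,
\end{equation}
where $\kappa_1,\kappa_2$ are the values for standard scalar white noise and $\delta=1$. They depend on $\beta$ only. They are positive by a two-point bound and finite by use of the box kernel. For the left inequality take signals with the single coordinate $z_0$. For the right one use $Y_{z_0}$ alone.

The risk of an estimator $\tilde S$ of $S(z_0)$ on a set $\U$ is
\[
\Rk^i_n(\tilde S,\U)=\sup_{S\in\U}\E_S\,\varphi_n\frac{|\tilde S-S(z_0)|}{c_i(G_{S,J})},\qquad i=0,1,2 .
\]

\section{Lower and upper bounds}

Here the noise is standard Gaussian and $J=\mathrm{diag}(1,2)$. Assumptions (H1)--(H3) are in force, and $z_0\in\Z$.

\begin{theo}\label{lower}
Let $i\in\{0,1,2\}$. Let $S_0\in C^1[0,1]$ satisfy $|S_0'(s)-S_0'(t)|=o(|s-t|^\alpha)$ uniformly as $|s-t|\to0$, and also $[S_0']_\alpha<\delta$ if $i=2$. Then for every neighbourhood $\mathcal V$ of $S_0$ in $C[0,1]$,
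\[
\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde S}\Rk_n^i(\tilde S,\U^i_K\cap\mathcal V)\ge1,
\]
where the infimum is over all estimators.
\end{theo}

\begin{theo}\label{upper}
For each $i$ there is an estimator $\hat S_n$ such that, for every $K$,
\[
\limsup_{n\to\infty}\Rk^i_n(\hat S_n,\U_K^i)\le
\begin{cases}1,&i=1,2,\\ 1+C\delta,&i=0,\end{cases}
\]
where $C$ does not depend on $K$ or $\delta$.
\end{theo}

So $c_1$ and $c_2$ are the sharp constants on $\U^1$ and $\U^2$, and $c_0$ is the sharp constant on $\U^0$ as $\delta\to0$. On $\U^0$, Brua's kernel estimator has the constant $g(z_0,S)/\sqrt\pi$. It is therefore efficient exactly when $v=g^2(z_0,S)$.

\begin{coro}\label{cor1}
(a) We have $v\ge1/a_\vartheta(z_0,z_0)$, with equality if and only if $a_\vartheta(z_0,w)=0$ for all $w\ne z_0$. In that case $c_2(G)=\kappa_2\delta^{1-2\gamma}v^\gamma$.

(b) In the direct model, $v\le g^2(z_0,S)$ for almost every $z_0$. Equality holds almost everywhere if and only if $\mu_{x,S}$ has no atom for almost every $x$.
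\end{coro}

\begin{remark}
For $g^2(x,S)=\Gamma(x,S(x))+\int_0^1V(S(t))\,dt$, the form considered by Brua, the only curve is the diagonal, and
\[
\frac1v=\frac1{g^2(z_0,S)}+\frac{\partial_y\Gamma(z_0,S(z_0))^2}{2g^4(z_0,S)} .
\]
The integral term brings no information. For $g(x,S)=2+\sin S(x)$ we get $v=4/3$ at $S=0$. Brua's argument, which works with perturbations of $S=0$, would give $4$.
\end{remark}

\begin{remark}
In the example of the introduction, at a constant $S$,
\[
\langle f,\I f\rangle=\int f^2+2c^2\int\big(f(x)-f(x+\omega\bmod1)\big)^2dx .
\]
The network is $\mathbb Z$ if $\omega$ is irrational, and a cycle if $\omega$ is a reduced fraction with denominator $q$. Fourier transformation gives, respectively,
\[
v=\frac1{\sqrt{1+8c^2}},\qquad v=\frac1q\sum_{j=0}^{q-1}\frac1{1+8c^2\sin^2(\pi j/q)} .
\]
The sharp constant thus depends on the arithmetic of the lag.
\end{remark}

\begin{remark}\label{oracle}
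Let $y=S(X')+cS(X'')+\xi$ with $0<|c|<1$, where $X',X''$ are uniform and almost surely distinct. If their joint law charges no set of finite length, then $v=1/(1+c^2)$, as if the other values of $S$ were known. This oracle property needs no joint density. If (H3) holds and the joint law charges a $C^1$ curve, Corollary \ref{cor1}(a) shows that $v>1/(1+c^2)$ on a set of positive measure.
\end{remark}

\begin{remark}\label{sharp}
Without (H3) a sharp constant need not exist. Section \ref{complements} gives a design for Remark \ref{oracle} in which $v=1/(1+c^2)$ governs one subsequence of sample sizes and $v=(1+c^2)/(1-c^2)^2$ governs another.
\end{remark}

\section{Case of unknown noise distribution}

Let $\Pc$ be the set of absolutely continuous densities $p$ with mean zero, variance one and $\int(1+y^2)p'(y)^2/p(y)\,dy<\infty$. For $p\in\Pc$ put
\[
\ell=(\ell_1,\ell_2)^\top=\Big(-\frac{p'}p,\ -1-y\frac{p'}p\Big)^\top,\qquad J=J(p)=\E\,\ell(\xi)\ell(\xi)^\top .
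\]
The matrix $J$ is positive definite. Indeed, if $t_1\ell_1+t_2\ell_2=0$, then $(t_1+t_2y)p(y)$ is constant and integrable, so $t_1=t_2=0$.

\begin{theo}\label{adaptive}
Theorems \ref{lower} and \ref{upper} hold for every $p\in\Pc$, with $J=J(p)$. In the lower bound the estimators may depend on $p$. In the upper bound the same estimator serves for all $p\in\Pc$.
\end{theo}

\begin{coro}\label{cor2}
In the direct model, $v\le g^2(z_0,S)$ for almost every $z_0$. Put $b_x=g(x,S)\mu_{x,S}(\{x\})$. Equality holds almost everywhere if and only if, for almost every $x$, both of the following hold:
\begin{itemize}
\item $\mu_{x,S}$ has no atom other than $x$;
\item either $b_x=0$ and $\xi$ is Gaussian, or $b_x\neq0$ and $1+b_x\xi$ has a gamma law.
\end{itemize}
\end{coro}

When the only atom is at $x$ and $0<b_{z_0}^2<1/2$, the least favourable noise at $z_0$ is therefore gamma and not Gaussian. This agrees with the classical link between quasi-likelihood and exponential families \citep{wed}. When there are other atoms, the kernel estimator is inefficient on a set of positive measure for every $p\in\Pc$.

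\begin{remark}\label{grid}
In the direct model, Theorems \ref{lower}, \ref{upper} and \ref{adaptive} remain true for $x_k=k/n$ if $g(\cdot,S)$ is Lipschitz, uniformly on each $\Hc_K$. See Section \ref{complements}.
\end{remark}

\section{Proof of the theorems}

We work with an arbitrary $p\in\Pc$, so Theorem \ref{adaptive} is proved along with the other two. A \emph{kernel} is a bounded function on $\R$ with compact support. For a signal made of finitely many kernels, put
\[
U_h\mathbf f(t)=\sum_{w\in\Orb}f_w\Big(\frac{t-w}{h\rho(w)}\Big).
\]
We write $u\otimes\phi$ for the signal $f_w=u(w)\phi$. For $1/b$ an integer, cut $[0,1]$ into cells $Q$ of length $b$ and put
\[
\|r\|_{(b)}^2=b^{-1}\sum_Q\Big(\int_Q|r|\Big)^2\le\|r\|_2^2 .
\]
Estimators may be randomized. The loss is convex, so the randomization can be averaged out at the end.

\subsection{Proof of Theorem \ref{lower}}

Let $A=A_{S_0,J}$ and $G=A^{-1}$. For a finite signal put $S_{n,\mathbf f}=S_0+h^\beta U_h\mathbf f$. Under $S_{n,\mathbf f}$ and given $X=x$, the variable $(y-\lambda_x(S_0))/g(x,S_0)$ has the density $p_d$ of Lemma \ref{lan}. By (H1),
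\[
d=d_{\mathbf f}(x)=h^\beta D_{x,S_0}(U_h\mathbf f)+O(h^{2\beta}),\qquad \sup_x|d_{\mathbf f}(x)|=O(h^\beta).
\]
We have $nh^{2\beta}=1/h$ and $nh^{4\beta}\to0$. So (\ref{form}) and bilinearity give
\[
n\,\E\big[d_{\mathbf f}(X)^\top Jd_{\tilde{\mathbf f}}(X)\big]\longrightarrow\int_\R\big(\mathbf f(t),A\tilde{\mathbf f}(t)\big)dt .
\]
The sum $\sum_kd_{\mathbf f}(x_k)^\top Jd_{\tilde{\mathbf f}}(x_k)$ has the same limit in probability, because its variance is $O(h^{2\beta})$. This limit is the Cameron--Martin scalar product of $\mathcal E(G)$. Apply Lemma \ref{lan} conditionally on the design. It shows that, for a finite set $F$, the experiments $(S_{n,\mathbf f})_{\mathbf f\in F}$ converge to $\mathcal E(G)$ restricted to $F$.

For large $n$, $\varphi_n(S_{n,\mathbf f}(z_0)-S_0(z_0))=f_{z_0}(0)$. By the H\'ajek--Le Cam theorem, the minimax risk is lower semicontinuous under convergence of experiments \citep{lecam}. Hence
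\begin{equation}\label{hl}
\liminf_n\inf_{\tilde S}\max_{\mathbf f\in F}\E_{S_{n,\mathbf f}}\varphi_n|\tilde S-S_{n,\mathbf f}(z_0)|\ge r(F,G).
\end{equation}
The functions $S_{n,\mathbf f}$ stay in some $\Hc_K$ and tend uniformly to $S_0$. So they eventually lie in $\mathcal V$, and $c_i(G_{S_{n,\mathbf f},J})\to c_i(G)$. It remains to choose $F$. Fix $\delta'<\delta$.

\emph{Case $i=2$.} Take any $F$ with $[f_w']_\alpha\le\delta'|\rho(w)|^\beta$. Let $r>0$ be small. If $|s-t|\le r$, at most one bump is involved, and the H\"older quotient of $S'_{n,\mathbf f}$ is at most $\delta'+(\delta-\delta')$. If $|s-t|>r$, it is at most $[S_0']_\alpha+O(h^\alpha)$. So $S_{n,\mathbf f}\in\U^2_K$ for large $n$. Take the supremum over $F$ in (\ref{hl}) and let $\delta'\uparrow\delta$.

\emph{Cases $i=0,1$.} By (\ref{var}), choose a finitely supported $u$ with $u(z_0)=1$ such that $v'=1/(u,Au)$ is close to $v$. On signals $u\otimes f$, the experiment $\mathcal E(G)$ is equivalent to scalar white noise of variance $v'$. Take $K$ so large that the other points of the support of $u$ are at distance more than $1/K$ from $z_0$, and that $|\Omega(S_0(z_0+\cdot),t)|\le(\delta-\delta')t^\beta$ for $t\le1/K$.

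For $i=1$, every finite $f$ with $|\Omega(f,t)|\le\delta't^\beta$ now gives $S_{n,u\otimes f}\in\U_K^1$ for $K$ and $n$ large. The supremum of the right side of (\ref{hl}) is $\kappa_1\delta'^{1-2\gamma}v'^\gamma$.

For $i=0$ we use, as Brua does, a smooth $V$ supported in $[-1,1]$ with $V(0)=1$, $\int V=2$ and $\|V\|_2^2$ close to $2$. Then $\Omega(V,1)=0$, so every finite set of multiples $tV$ is allowed when $K$ is large. This is the estimation of an unrestricted Gaussian mean $t$ with variance $v'/\|V\|_2^2$, whose minimax risk is $(2v'/\pi)^{1/2}/\|V\|_2$.

Letting $v'\uparrow v$, $\delta'\uparrow\delta$ and $\|V\|_2^2\downarrow2$ ends the proof.\qed

\subsection{Statistics that reproduce the limit experiment}

We use one-step corrections with sample splitting, as in \citet{bickel} and \citet{schick}. The correction is carried by finitely many points of the network. An undersmoothed pilot takes care of the rest of the information operator.

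Fix $\zeta_1,\zeta_2,\dots\in C_c^2(\R)$, uniformly dense in $C_c(\R)$. For $m\ge3$ put $\zeta=(\zeta_1,\dots,\zeta_m)^\top$ and
\[
\Sigma=\mathrm{Cov}\,\zeta(\xi),\quad M=\E\big(\zeta'(\xi),\ \xi\zeta'(\xi)\big),\quad B=(\Sigma+I/m)^{-1}M,\quad \psi=B^\top(\zeta-\E\zeta(\xi)).
\]
Integration by parts gives $M=\E\,\zeta\ell^\top$. So for $t\in\R^2$ the vector $Bt$ minimizes
\[
c\longmapsto\E\big(t^\top\ell-c^\top(\zeta-\E\zeta)\big)^2+|c|^2/m ,
\]
and therefore $\psi\to\ell$ in $L^2(p)$ as $m\to\infty$. The nonnegative symmetric matrices
\[
J_m=\E\,\psi\ell^\top=M^\top B,\qquad V_m=\E\,\psi\psi^\top=B^\top\Sigma B
\]
both tend to $J$. For fixed $m$ they are bounded uniformly in $p$. Define
\[
\mathcal C_m=\{(S,p)\in\Hc_m\times\Pc:\ J_m\ge I/m\},\qquad
G_m=\frac m{m-2}A_{S,J_m}^{-1}A_{S,V_m}A_{S,J_m}^{-1}+\frac Im .
\]
For fixed $p$ and $K$ we have $\Hc_K\times\{p\}\subset\mathcal C_m$ for large $m$. By Lemma \ref{network},
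\begin{equation}\label{Gm}
\sup_{S\in\Hc_K}\|G_m-G_{S,J}\|\longrightarrow0\qquad(m\to\infty).
\end{equation}

\begin{prop}\label{stats}
Fix $m$, and finitely many points $w_j\in\Orb$ and kernels $\phi_j$. Put
\[
\theta_{n,j}=h^{-\beta}\int\phi_j(t)\,S(w_j+h\rho(w_j)t)\,dt .
\]
There are statistics $Z_n=(Z_{n,j})_j$ and $\hat G_n$ such that, uniformly on $\mathcal C_m$, $\|\hat G_n-G_m\|\to0$ in probability, and the $L^1$ Wasserstein distance between $Z_n-\theta_n$ and the centred Gaussian law with covariances $G_m(w_j,w_k)\langle\phi_j,\phi_k\rangle$ tends to zero.
\end{prop}

\begin{proof}
All bounds are uniform on $\mathcal C_m$. Constants $C$ may depend on $m$ and on the pairs $(w_j,\phi_j)$. For each $\eta\in]0,1[$ we construct statistics whose limiting Wasserstein error tends to zero with $\eta$. Letting $\eta$ decrease slowly with $n$ then proves the claim.

Enumerate $\Orb$, starting with $z_0$, and let $P_N$ be the projection on the first $N$ points. Put $u_j(\vartheta)=P_NA_\vartheta^{-1}e_{w_j}$ and $u_j=u_j(S,J_m)$. The pairs $(S,J_m)$ range in a compact set on which $A^{-1}_\vartheta$ is continuous. So we can choose $N$ with
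\begin{equation}\label{trunc}
|u_j-A_{S,J_m}^{-1}e_{w_j}|_\Orb\le\eta,\qquad\text{hence}\qquad|A_{S,J_m}u_j-e_{w_j}|_\Orb\le C\eta .
\end{equation}
Constants $C_N$ and $O(\cdot)$ terms may depend on $N$ as well. Let $b=1/\lceil1/(\varepsilon h)\rceil$, with $\varepsilon>0$ chosen below.

\emph{Construction.} Split the indices into those congruent to $1$ modulo $m$, those congruent to $2$, and the rest. Let $S^{(1)}$ and $S^{(2)}$ be the pilots of Lemma \ref{pilot} for the first two subsamples. Since $\beta>1$,
\begin{equation}\label{sup}
\E\|S^{(l)}-S\|^2=O(h^{2\beta-1})=o(h^\beta),\qquad l=1,2 .
\end{equation}
Estimate $\E\zeta$, $\Sigma$ and $M$ by the empirical moments of the residuals $(y_k-\lambda_{x_k}(S^{(1)}))/g(x_k,S^{(1)})$ of the first subsample. For $H\in C_c^1(\R)$, the map $d\mapsto H(e^{d_2}(\xi+d_1))$ is Lipschitz uniformly in $\xi$ when $d_2$ is bounded. So these estimates are bounded and consistent. They give $\hat B,\hat\psi,\hat V$ and $\hat J$, and we raise the eigenvalues of $\hat J$ to $1/m$ if they are smaller. Let $\hat G_n$ be $G_m$ evaluated at $(S^{(1)},\hat J,\hat V)$. It is consistent by Lemma \ref{network}.

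We drop the index $j$. Put $\Phi=U_h(e_w\otimes\phi)$, so that $\theta_n=h^{-\beta-1}\langle\Phi,S\rangle$. Put
\[
\omega(x)=D_{x,S}\big(U_h(u\otimes\phi)\big).
\]
Let $\hat\omega$ be the function $x\mapsto D_{x,S^{(1)}}\big(U_h(u(S^{(1)},\hat J)\otimes\phi)\big)$ minus its mean under the law of $X$. Write $\E_X$ for integration in $X$ alone. By (H1) and bounded convergence,
\begin{equation}\label{om}
\E_X|\hat\omega|+\E_X|\hat\omega|^2+\E_X|\omega|^2\le C_Nh,\qquad \E\,\E_X|\hat\omega-\omega|^2=o(h).
\end{equation}
Let $\mathbb P_3$ be the average over the third subsample, and define
\[
Z_n^\circ=h^{-\beta-1}\Big\{\langle\Phi,S^{(2)}\rangle+\mathbb P_3\big[\hat\omega(x)^\top\hat\psi(\hat\xi)\big]\Big\},\qquad
\hat\xi=\frac{y-\lambda_x(S^{(2)})}{g(x,S^{(2)})}.
\]

\emph{Expansion.} Let $\Delta=S-S^{(2)}$. Then $\hat\xi=e^{d_2}(\xi+d_1)$, with $d=D_{x,S}(\Delta)+O(\|\Delta\|^2)$, $|d|\le C\|\Delta\|$ and $d_2$ bounded. The second derivatives of $\zeta(e^{d_2}(\xi+d_1))$ in $d$ are bounded uniformly in $\xi$. Hence, given $x$ and the first two subsamples, the mean of $\hat\psi(\hat\xi)$ is
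\[
\text{a vector independent of }x\ +\ \hat B^\top MD_{x,S}(\Delta)+O(\|\Delta\|^2).
\]
The first term disappears against $\hat\omega$, which is centred.

Define $D^*$ by $\langle D^*H,f\rangle=\E_X[H(X)^\top D_{X,S}(f)]$. By (H1) it is bounded from $L^1$ to $L^1$ and from $L^2$ to $L^2$. Also $D^*(J_m\omega)=\I_{S,J_m}U_h(u\otimes\phi)$. Since $h^{-\beta-1}=\sqrt{n/h}$, we obtain
\begin{equation}\label{exp}
Z^\circ_n-\theta_n=h^{-\beta-1}\langle r,\Delta\rangle+O(h^{-\beta}\|\Delta\|^2)+\sqrt{n/h}\,(\mathbb P_3-\E_3)\big[\hat\omega^\top\hat\psi(\hat\xi)\big],
\end{equation}
where $r=D^*(M^\top\hat B\hat\omega)-\Phi$ and $\E_3$ is the conditional mean of $\mathbb P_3$. The second term tends to zero in $L^1$ by (\ref{sup}).

The function $r$ depends on the first subsample only, so it is independent of $\Delta$. By (\ref{om}), $\|r\|_1\le C_Nh$. By (\ref{om}), (\ref{trunc}) and (\ref{blow}), $\limsup_nh^{-1}\E\|r\|_{(b)}^2\le C\eta^2$. Lemma \ref{pilot} therefore gives
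\[
\limsup_n\E\big(h^{-\beta-1}\langle r,\Delta\rangle\big)^2\le C_N\varepsilon^{2\beta}+C\eta^2 .
\]
Neither constant depends on $\varepsilon$. We choose $\varepsilon$ with $C_N\varepsilon^{2\beta}\le\eta^2$.

By (\ref{sup}) and (\ref{om}), $\E|\hat\omega^\top\hat\psi(\hat\xi)-\omega^\top\psi(\xi)|^2=o(h)$. So, up to $o(1)$ in $L^2$, the last term of (\ref{exp}) is $\sqrt{n/h}\,\mathbb P_3[\omega^\top\psi(\xi)]$. This is a sum of independent centred variables bounded by $C_N(nh)^{-1/2}$. By (\ref{form}), the covariances for the indices $j,k$ tend to
\[
\frac m{m-2}\,(u_j,A_{S,V_m}u_k)\,\langle\phi_j,\phi_k\rangle .
\]
By (\ref{trunc}) this is within $C\eta$ of $(G_m-I/m)(w_j,w_k)\langle\phi_j,\phi_k\rangle$. Lindeberg's theorem applies along any sequence in $\mathcal C_m$. The second moments are bounded, so the Gaussian approximation holds in Wasserstein distance.

Finally, obtain $Z_n$ by adding to $Z_n^\circ$ an independent centred Gaussian vector with covariances $m^{-1}(e_{w_j},e_{w_k})\langle\phi_j,\phi_k\rangle$.
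\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Fix a large $m$. We first construct $\hat S^{[m]}_n$ such that
\begin{equation}\label{fixedm}
\limsup_n\ \sup_{(S,p)\in\mathcal C_m,\ S\in\U^i_m}\Big(\E\,\varphi_n|\hat S_n^{[m]}-S(z_0)|-c_i(G_m)\Big)\le\frac2m+\frac\delta2\,\one_{\{i=0\}} .
\end{equation}

For $i=0$, apply Proposition \ref{stats} with $w=z_0$ and $\phi=\frac12\one_{[-1,1]}$, and put $\hat S_n^{[m]}=h^\beta Z_n$. Then $|\theta_n-\varphi_nS(z_0)|\le\delta/2$ and $\E|Z_n-\theta_n|\to c_0(G_m)$, which gives (\ref{fixedm}).

For $i=1,2$, let $\mathcal G$ be the closure of $\{G_m:(S,p)\in\mathcal C_m\}$. It is compact in operator norm, and its elements are at least $I/m$. For each $G\in\mathcal G$, Lemma \ref{rule} with $K=m$ gives a Lipschitz rule with risk at most $c_i(G)+1/m$ in $\mathcal E(G)$. For all $\tilde G$ near $G$, the same rule has risk at most $c_i(\tilde G)+2/m$ in $\mathcal E(\tilde G)$. Take a finite cover of $\mathcal G$ by such neighbourhoods, with rules $\Psi_l$, and a continuous partition of unity $(\varrho_l)$ subordinate to it.

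Apply Proposition \ref{stats} to all the pairs $(w_j,\phi_j)$ used by these rules. Move $\hat G_n$ to a nearest point of $\mathcal G$, chosen measurably, and put
\[
\hat S_n^{[m]}=h^\beta\sum_l\varrho_l(\hat G_n)\,\Psi_l(Z_n).
\]
For $S\in\U_m^i$ and large $n$, the functions $f_w(t)=h^{-\beta}S(w+h\rho(w)t)$ satisfy the constraints of Lemma \ref{rule}. Also $\theta_{n,j}=\langle\phi_j,f_{w_j}\rangle$ and $f_{z_0}(0)=\varphi_nS(z_0)$.

Each $\Psi_l$ is Lipschitz and has bounded risk, so $|\Psi_l(Z_n)-f_{z_0}(0)|\le C+C|Z_n-\theta_n|$. These errors are therefore asymptotically uniformly integrable, and we may replace $\varrho_l(\hat G_n)$ by $\varrho_l(G_m)$ in the risk. The triangle inequality and the Wasserstein approximation now give (\ref{fixedm}).

Choose $m_n\to\infty$, with $m_n\le\log n$, so slowly that the supremum in (\ref{fixedm}) at $m=m_n$ is at most $3/m_n+(\delta/2)\one_{\{i=0\}}$ for large $n$. This choice involves neither $p$ nor $K$. Put $\hat S_n=\hat S_n^{[m_n]}$. The theorem follows from (\ref{Gm}) and the continuity of $c_i$, since $c_i(G_{S,J})$ is bounded away from zero uniformly in $S$.\qed

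\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}

Taking $u=e_{z_0}$ in (\ref{var}) gives $v\ge1/a_\vartheta(z_0,z_0)$. The unique minimizer in $\ell^2(\Orb)$ is $Ge_{z_0}/v$. So equality holds exactly when $e_{z_0}$ is an eigenvector of $A_\vartheta$. With (\ref{constants}), this proves Corollary \ref{cor1}(a).

Integration by parts gives $\E\,\xi\ell(\xi)=(1,0)^\top$. Hence $J\ge J_0=\mathrm{diag}(1,0)$ and $A_{S,J}\ge A_{S,J_0}$. In the direct model and for almost every $z_0$, the operator $A_{S,J_0}$ is multiplication by $g^{-2}(\cdot,S)$, and its unique minimizer in (\ref{var}) is $e_{z_0}$. So $v\le g^2(z_0,S)$ and $a_\vartheta(z_0,z_0)\ge g^{-2}(z_0,S)$, and equality in one is equivalent to equality in the other.

Computing the mass that $\Pi_\vartheta$ gives to the diagonal yields
\[
\int_0^1\big(a_\vartheta(z,z)-g^{-2}(z,S)\big)dz=\int_0^1\Big(\frac{\E(\ell_1+b_x\ell_2-\xi)^2}{g^2(x,S)}+J_{22}\sum_{t\ne x}\mu_{x,S}(\{t\})^2\Big)dx .
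\]
The identity $\ell_1+b\ell_2=\xi$ means $((1+by)p)'=-yp$. For $b=0$ its only density solution is Gaussian. For $b\ne0$ and $s=1+by$, its only integrable solutions are multiples of $s^{b^{-2}-1}e^{-s/b^2}\one_{\{s>0\}}$. This proves Corollary \ref{cor2}, and Corollary \ref{cor1}(b) is its Gaussian case.\qed

\subsection{Proof of Remarks \ref{sharp} and \ref{grid}}\label{complements}

\emph{Remark \ref{sharp}.} Group the binary digits of $x$ into the blocks of positions $2^j+1,\dots,2^{j+1}$. Let $T$ reverse the order of the digits in each block with $j$ odd. This is a measure-preserving involution. For $X''=TX'$, the information operator is $J_{11}$ times $f\mapsto(1+c^2)f+2c\,f\circ T$. Consider sample sizes with $h\sim2^{-3\cdot2^{j-1}}$.

Let $j$ be even. If $t$ and $z$ share their first $2^j$ digits, then $Tt-Tz=t-z+o(h)$. By the Borel--Cantelli lemma, for almost every $z_0$ this eventually applies to all $t$ within $O(h)$ of $z=z_0$ or of $z=Tz_0$. So composition with $T$ exchanges the bumps at $z_0$ and $Tz_0$, up to $o(\sqrt h)$ in $L^2$. This is clear for continuous kernels and extends to all kernels by density. Thus the conclusions of Lemma \ref{network} hold with $\Orb=\{z_0,Tz_0\}$, diagonal weights $J_{11}(1+c^2)$ and off-diagonal weights $2cJ_{11}$.

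Let $j$ be odd. The first $3\cdot2^{j-1}$ digits of $x$ and of $Tx$ together determine the first $2^{j+1}$ digits of $x$. So the law of $(X',TX')$ gives mass $o(h)$ to every square of side $h$. As for the term $r_2$ in the proof of Lemma \ref{network}, the conclusions of that lemma hold with $\Orb=\{z_0\}$ and weight $J_{11}(1+c^2)$.

The theorems use (H3) only through that lemma. They therefore apply along each subsequence, with the two stated values of $v$.

\medskip\noindent\emph{Remark \ref{grid}.} The proofs use only two properties of the design: the $x_k$ are independent, and in each subsample the average of their laws is the law of $X$. In a residue class modulo $m$ with $n'$ elements, attach to the $j$th observation an independent point uniform on $[(j-1)/n',j/n']$. These points have both properties, and each is within $Cm/n$ of the corresponding $k/n$.

Since $J$ is finite, the Hellinger distance in the location--scale family is Lipschitz in the parameters. So the actual data are within total variation $O(mn^{-1/2})$ of data generated at the attached points. For the lower bound take $m=1$ and project estimators on $[-K,K]$. For the upper bound take $m=m_n$ and project on $[-m_n,m_n]$. In both cases the risk changes by $O(\varphi_nm^2n^{-1/2})=o(1)$.\qed

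\appendix
\section{Appendix}

\begin{lemma}\label{network}
There are versions of the $a_\vartheta$ and a Borel set $\Z\subset]0,1[$ of measure one such that the following holds for $z_0\in\Z$ and all $\vartheta$.

(i) The function $\rho$ is well defined, $A_\vartheta$ is self-adjoint, $\|A_{S,J}\|\le C|J|$, and
\[
\|A_{S_1,J_1}-A_{S_2,J_2}\|\le C\big(|J_1|\,\|S_1-S_2\|+|J_1-J_2|\big).
\]

(ii) Let $u,\tilde u$ be finitely supported and let $\phi,\tilde\phi$ be kernels. If $h\to0$ and $b/h\to\varepsilon>0$, then
\begin{gather}
\limsup\ h^{-1/2}\big\|\I_\vartheta U_h(u\otimes\phi)-U_h(\tilde u\otimes\phi)\big\|_{(b)}\le\|\phi\|_2\,|A_\vartheta u-\tilde u|_\Orb,\label{blow}\\
h^{-1}\big\langle U_h(\tilde u\otimes\tilde\phi),\I_\vartheta U_h(u\otimes\phi)\big\rangle\longrightarrow(\tilde u,A_\vartheta u)\,\langle\phi,\tilde\phi\rangle .\label{form}
\end{gather}
Both are uniform for $(\vartheta,u,\tilde u)$ in a compact set, the supports being fixed.

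(iii) $A_{S,J}$ is nondecreasing in $J$, and $A_{S,J}\ge c_\star(g^\star)^{-2}\lambda_{\min}(J)\,I$.
\end{lemma}

\begin{proof}
\emph{Versions.} By (H1), $\Pi_\vartheta=\varpi_\vartheta\bar\Pi$, where $\bar\Pi$-almost everywhere $\varpi_\vartheta$ is symmetric and satisfies the two bounds in (i). Choose these densities for a countable dense set of $\vartheta$. Set them to zero on a symmetric null set outside which all these relations hold, and extend them to all $\vartheta$ by continuity. Let $\bar a\le C_0^2$ be the weights of $\bar\Pi$ on the graphs, and put $a_\vartheta=\varpi_\vartheta\bar a$.

Enumerate $\mathcal T=\{T_1,T_2,\dots\}$. Put $a^{j}_\vartheta(s)=a_\vartheta(s,T_js)$ if $T_js$ is defined and differs from all $T_ks$ with $k<j$. Otherwise put $a_\vartheta^j(s)=0$. Let $R_N$ be the union of the first $N$ graphs.

\emph{The diffuse part.} Let $\Pi^d$ be the restriction of $\bar\Pi$ to the complement of all the graphs. For a finite measure in the plane and $c>0$, the set of points $y$ with $\limsup_{r\to0}\Pi^d(B(y,r))/r>c$ has finite length \citep[Theorem 6.9]{mattila}. So by (H3), $\Pi^d(B(y,r))/r\to0$ for $\Pi^d$-almost every $y$. By Egorov's theorem this convergence is uniform on each of some increasing Borel sets $E_N$ that avoid the graphs and exhaust $\Pi^d$. For each $N$, therefore,
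\begin{equation}\label{small}
\sup\{\bar\Pi(E_N\cap Q):\ Q\text{ a square of side }r\}=o(r).
\end{equation}
Let $\tau_N$ be the density of the second marginal of $\bar\Pi$ restricted to the complement of $R_N\cup E_N$. Then $\tau_N\downarrow0$ almost everywhere.

\emph{The set $\Z$.} Almost every $s$ has the following properties.
\begin{enumerate}
\item[(a)] It is not an endpoint of a domain, and $T_j'(s)=T_k'(s)$ whenever $T_js=T_ks$. Indeed, crossings with different derivatives are isolated.
\item[(b)] $\sum_t\bar a(s,t)\le C_0^2$, and $\bar a(s,Ts)=\bar a(Ts,s)|T'(s)|$ for $T\in\mathcal T$. This follows from the bound on the marginal, the symmetry of $\bar\Pi$ and a change of variable.
\item[(c)] $\tau_N(s)\to0$, and $s$ is a Lebesgue point of every $\tau_N$ and of every $a^j_\vartheta$ with $\vartheta$ in the countable set.
\end{enumerate}
By the uniform Lipschitz bound, (c) extends to all $\vartheta$. Let $\Z$ be the set of points whose whole orbit satisfies (a)--(c). It has measure one, because $\mathcal T$ is countable and its maps preserve null sets.

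\emph{Proof of (i).} By (a), $\rho$ is well defined, and $\rho(Tw)=T'(w)\rho(w)$. By (b), $|\rho(w)|a_\vartheta(w,w')$ is symmetric and the absolute row sums of $a_\vartheta$ are bounded. Schur's test gives both bounds.

\emph{Proof of (ii).} Put $f=U_h(u\otimes\phi)$. It is bounded and is supported within $O(h)$ of the support of $u$. Write $\I_\vartheta f=r_1+r_2+r_3$, by restricting $\Pi_\vartheta$ to $R_N$, to $E_N$ and to the rest.

We have $\|r_3\|_\infty\le C$ and $\|r_3\|_1\le C\int|f|\tau_N$. So by (c),
\[
\limsup h^{-1}\|r_3\|_2^2\le C\sum_{w:\,u(w)\ne0}\tau_N(w),
\]
which tends to zero as $N\to\infty$.

By (\ref{small}), $\int_Q|r_2|=o(h)$ uniformly over the cells $Q$. Also $\|r_2\|_1\le Ch$. Hence
\[
\|r_2\|^2_{(b)}\le\|r_2\|_1\,b^{-1}\max_Q\int_Q|r_2|=o(h).
\]

Finally $r_1(s)=\sum_{j\le N}a^j_\vartheta(s)f(T_js)$. Consider the bump of $f$ at $w$. If $w$ is not in the range of $T_j$, then by (a) it contributes nothing to the $j$th term for small $h$. Otherwise put $w'=T_j^{-1}w$ and $s=w'+h\rho(w')t$. By the chain rule, the map $t\mapsto(T_js-w)/(h\rho(w))$ tends to the identity in $C^1$ on compact sets. By (c), $t\mapsto a_\vartheta^j(s)$ tends to the constant $a^j_\vartheta(w')$ in $L^2$ on compact sets. Therefore
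\[
\|r_1-U_h(u_N\otimes\phi)\|_2=o(\sqrt h),\qquad u_N(w')=\sum_{j\le N}a_\vartheta^j(w')\,u(T_jw').
\]
The vector $u_N$ is finitely supported, and $u_N\to A_\vartheta u$ in $\ell^2(\Orb)$ by dominated convergence. For small $h$ the bumps are disjoint, so
\[
\|U_h((u_N-\tilde u)\otimes\phi)\|_2=\sqrt h\,\|\phi\|_2\,|u_N-\tilde u|_\Orb .
\]
Letting $N\to\infty$ proves (\ref{blow}).

The function $U_h(\tilde u\otimes\tilde\phi)$ is bounded and lives on $O(1)$ cells. So its scalar product with any $r$ is at most $C\sqrt h\,\|r\|_{(b)}$. Apply this to $r=\I_\vartheta f-U_h(u_N\otimes\phi)$, use (\ref{blow}), and let $N\to\infty$. This gives (\ref{form}). The uniformity holds because both sides of each relation are locally Lipschitz in $(\vartheta,u,\tilde u)$, uniformly in $h$.

\emph{Proof of (iii).} The operator $\I_{S,J}$ has these properties by (H2), and (\ref{form}) transfers them to $A_{S,J}$.
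\end{proof}

\begin{lemma}\label{pilot}
From $n'$ observations one can construct a continuous function $S^*$ such that, for all $S\in\Hc_K$, $p\in\Pc$ and $r\in L^1$,
\[
\E\|S^*-S\|^2\le C_K\Big(b^{2\beta}+\frac1{n'b^2}\Big),\qquad
\E\langle r,S^*-S\rangle^2\le C_K\Big(b^{2\beta}\|r\|_1^2+\frac{\|r\|_{(b)}^2}{n'}\Big).
\]
\end{lemma}

\begin{proof}
By (H1) and (H2), the form $\E\,\lambda_X(f)^2$ defines a bounded invertible operator $\Lambda$ on $L^2[0,1]$. Let $L(\phi)$ be the sample mean of $\lambda_{x_k}(\Lambda^{-1}\phi)\,y_k$. It is linear in $\phi$, has mean $\langle\phi,S\rangle$, and has variance at most $C_K\|\phi\|_2^2/n'$.

For each node $lb$ choose $\chi_l$, supported on an adjacent cell and bounded by $C/b$, such that $\langle\chi_l,P\rangle=P(lb)$ for affine $P$. Let $H_l$ be the piecewise linear hat functions, and put $S^*=\sum_lL(\chi_l)H_l$. The bias is at most $C_Kb^\beta$ everywhere. The stochastic error is largest at a node, and summing the variances over the nodes gives the first bound. For the second, note that $\langle r,S^*\rangle=L(\phi)$ with $\phi=\sum_l\langle r,H_l\rangle\chi_l$, and that $\|\phi\|_2\le C\|r\|_{(b)}$.
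\end{proof}

\begin{lemma}\label{rule}
Let $i\in\{1,2\}$, $K\ge\delta$ and $\eta_0>0$. Let $G$ be positive, bounded and invertible. There are $R>0$, finitely many points $w_j$, kernels $\phi_j$ supported in $[-R,R]$, and a Lipschitz function $\Psi$ such that in $\mathcal E(G)$
\[
\E_{\mathbf f}\big|\Psi\big((Y_{w_j}(\phi_j))_j\big)-f_{z_0}(0)\big|\le c_i(G)+\eta_0
\]
for every signal that satisfies the following on $[-R,R]$:
\begin{itemize}
\item if $i=1$, $\ [f'_{z_0}]_\alpha\le K$ and $|\Omega(f_{z_0},t)|\le\delta t^\beta$;
\item if $i=2$, $\ [f'_{w_j}]_\alpha\le\delta|\rho(w_j)|^\beta$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
We cut the signal off, on the network and in time, by linear maps that almost preserve both the constraints and the noise level. Let $\eta>0$ be small. For $i=1$ keep only the coordinate $z_0$, so that $\Orb=\{z_0\}$ and $G=v$. In both cases write $K_w$ for the assumed bound on $[f_w']_\alpha$.

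\emph{Cut-off on the network.} This step is the construction of a quasicentral approximate unit \citep{arveson}. The commutators $P_NG^{1/2}-G^{1/2}P_N$ have finite rank, are bounded, and tend strongly to zero. So they tend weakly to zero in the Banach space of compact operators. By Mazur's theorem, some convex combination $\sigma$ of the $P_N$ has an arbitrarily small commutator with $G^{1/2}$. It is multiplication by a function with values in $[0,1]$, finite support $\Orb'$, and $\sigma(z_0)=1$. Since $G$ is invertible, we may arrange that $|G^{1/2}\sigma u|_\Orb\le(1+\eta)|G^{1/2}u|_\Orb$ for all $u$, that is,
\[
\sigma G\sigma\le(1+\eta)^2G .
\]

\emph{Centring.} By adding and subtracting multiples of an independent copy of $W$, split $Y$ into independent $Y^{1}$ and $Y^{2}$. They have the same signal and covariances $G/\eta$ and $G/(1-\eta)$. Put $\tilde\theta_w=\frac12Y_w^{1}(\one_{[-1,1]})$. The variable $\Theta=\max_{w\in\Orb'}|\tilde\theta_w-f_w(0)|$ has bounded second moment. So there is $L$ with $\E\,\Theta\one_{\{\Theta>L\}}\le\eta$ for all the signals considered.

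We shall add to $\tilde\theta_{z_0}$ a rule with values in $[-L,L]$, applied to $Y^2$ after subtraction of the constants $\tilde\theta_w$. On $\{\Theta>L\}$ the error is then at most $2\Theta$. So, at a cost $2\eta$, we may assume that $|f_w(0)|\le L$ on $\Orb'$.

\emph{Cut-off in time.} Take $R_0\ge1$ with $R_0^\beta\min(\delta,\min_{\Orb'}K_w)\ge2L$. Take an even smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-R_0,R_0]$ and supported in some $[-R,R]$, such that $|t^k\chi^{(k)}(t)|\le\eta$ for $k=1,2,3$. A slowly decreasing function of $\log|t|$ will do. For $f=f_w$ let $f_e$ be its even part, and put
\[
\bar f(t)=\int_0^tf_e,\qquad \mathsf Cf=(\chi\bar f)'=\chi f_e+\chi'\bar f .
\]
Then $\mathsf Cf(0)=f(0)$. By Hardy's inequality, $\mathsf C$ has norm at most $1+2\eta$ on $L^2$. Next,
\[
\Omega(\mathsf Cf,t)=\chi(t)\,\Omega(f,t)-2(1-\chi(t))f(0),
\]
so $\mathsf C$ preserves the constraint $|\Omega|\le\delta t^\beta$.

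For the H\"older seminorm, write $(\mathsf Cf)'=\chi f_e'+q$ with $q=2\chi'f_e+\chi''\bar f$. We have $|f_e'(t)|\le K_w|t|^\alpha$. For $|t|\ge R_0$ we also have $|f_e(t)|\le2K_w|t|^\beta$ and $|\bar f(t)|\le2K_w|t|^{\beta+1}$. Hence $|q'(t)|\le10\eta K_w|t|^{\alpha-1}$, and $[q]_\alpha\le20\eta K_w/\alpha$. For $|s|\le|t|$,
\[
|\chi f_e'(t)-\chi f_e'(s)|\le K_w|t-s|^\alpha+K_w|s|^\alpha\min\Big(1,\frac{\eta|t-s|}{|s|}\Big)\le(1+\eta^\alpha)K_w|t-s|^\alpha .
\]
So the signals $(\sigma(w)\mathsf Cf_w)_w$ are finite, and they satisfy the constraints defining $c_i$ with $\delta$ replaced by $(1+C\eta^\alpha)\delta$. They are supported on $\Orb'\times[-R,R]$ and form a totally bounded set in the supremum norm.

\emph{The rule.} Apply $\sigma\otimes\mathsf C$ to the observation. The covariance of the resulting noise is at most $t_\eta G\otimes I$, where $t_\eta=(1+\eta)^2(1+2\eta)^2/(1-\eta)$. By adding independent Gaussian noise we obtain exactly the experiment $\mathcal E(t_\eta G)$, with the signal $(\sigma(w)\mathsf Cf_w)_w$.

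The total variation distance between two of these Gaussian laws is at most a constant times the uniform distance between their signals. Choose a finite net $F$ of these signals so fine that passing to the net changes the risk of every $[-L,L]$-valued rule by at most $\eta$. A minimax rule for $F$ can be taken to be a $[-L,L]$-valued function of the finitely many log-likelihood ratios. By $L^1$ approximation it can be made Lipschitz at a cost $\eta$.

These log-likelihood ratios are affine functions of the auxiliary noise and of finitely many $Y_w(\phi)$, where $w\in\Orb'$ and $\phi$ is a kernel supported in $[-R,R]$. Averaging over the auxiliary noise keeps the rule Lipschitz and does not increase its risk. By homogeneity the resulting risk is at most
\[
(1+C\eta^\alpha)^{1-2\gamma}\,t_\eta^\gamma\,c_i(G)+4\eta ,
\]
which is less than $c_i(G)+\eta_0$ for small $\eta$.
\end{proof}

The last lemma is the classical local asymptotic normality of a location--scale family with finite information.

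\begin{lemma}[\citealp{hs,lecam}]\label{lan}
Let $p\in\Pc$ and $p_d(y)=e^{-d_2}p(e^{-d_2}(y-d_1))$ for $d\in\R^2$. Let $d_{n,k}$ be deterministic, with $\max_k|d_{n,k}|\to0$ and $\sum_k|d_{n,k}|^2=O(1)$. If the $\xi_k$ are independent with density $p$, then
\[
\sum_k\log\frac{p_{d_{n,k}}}{p}(\xi_k)=\sum_kd_{n,k}^\top\ell(\xi_k)-\frac12\sum_kd_{n,k}^\top Jd_{n,k}+o_{\mathbb P}(1),
\]
and the terms of the first sum on the right satisfy Lindeberg's condition.
\end{lemma}

\end{document}
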